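\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,microtype}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\av}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cor}{\mathcal C}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\title[The radius of convergence of iterated correlation matrices]{Local convergence of iterated correlation matrices: improved bounds and the exact radius for strongly unbalanced classes of even size}
\author{Claude}
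\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
How close must a matrix be to a two-class sign pattern, entry by entry, for its successive correlation matrices to converge to that pattern? Kruskal proposed a threshold, and Alhajj Hassan recently corrected the underlying estimate and proved a smaller one. For every partition we obtain a stronger one-step bound, a threshold larger than Alhajj Hassan's, and a second convergence criterion in terms of spherical caps. The one-step bound and the cap criterion are optimal whenever both classes have even size. If, in addition, the proportion $q$ of the smaller class is below an absolute constant, which we do not compute, we determine the best possible threshold. With $p=1-q$, it equals $8pq/(1+4pq)$ for correlation matrices and $8q\sqrt p/(1+6q\sqrt p)$ for arbitrary initial matrices with entries in $[-1,1]$. We also show that Kruskal's convergence criterion is itself false for even classes with $pq<1/12$, and true for all partitions with $q\geq1/3$.
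\end{abstract}
\maketitle

\section{Introduction and main results}
The CONCOR iteration sends a matrix to the matrix of Pearson correlations of its rows. It goes back to McQuitty~\cite{McQuitty} and to Breiger, Boorman, and Arabie~\cite{BBA}, and was examined further by Schwartz~\cite{Schwartz} and Chen~\cite{Chen}. Its use in clustering rests on the attracting fixed points
\[
P^*=\sigma\sigma^{\mathsf T},\qquad \sigma\in\{-1,1\}^n\text{ nonconstant},
\]
each of which splits the indices into two classes. Global convergence was proved for $n=3$ by Alhajj Hassan~\cite{AH3} and for $n=4$ by Cheng et al.~\cite{Cheng}. Our subject is the size of the neighbourhood attracted to a given $P^*$, in arbitrary dimension.

Let $m$ be the size of the smaller class, let $e=8m(n-m)/n^2$, and let $\eta$ and $\eta^+$ be the largest entrywise deviations from $P^*$ before and after one step. Kruskal~\cite{Kruskal}, whose statement we take from~\cite{AH}, asserted convergence to $P^*$ for
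\[
\eta<\beta(e)=\frac{\sqrt{1+4e^2}-1}{2e}.
\]
Alhajj Hassan~\cite[Theorems~1.1 and~1.2, Proposition~3.2]{AH} disproved the one-step estimate behind this assertion and established
\begin{equation}\label{eq:AH}
\eta^+\leq\frac{\eta^2}{e(1-\eta/2)^2},\qquad\text{with quadratic convergence for}\quad
\eta<\gamma(e)=\frac{2e}{e+1+\sqrt{2e+1}}.
\end{equation}
To our knowledge this is the best previous result. That paper leaves open whether the bound and the threshold in~\eqref{eq:AH} are optimal, and whether convergence can fail between $\gamma(e)$ and $\beta(e)$.

We answer these questions with four results. First, a variance inequality improves both the bound and the threshold for every partition. Second, the smallest spherical cap containing the sign-aligned Gram vectors obeys a simple quadratic inequality, which gives another convergence criterion. Third, for strongly unbalanced classes of even size we find the exact radius of convergence. The deviation can increase within this radius, so no one-step argument in $\eta$ reaches it. Fourth, explicit families attain our bounds for all even class sizes and refute Kruskal's convergence criterion.

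\subsection*{Notation}
As in~\cite{AH}, $\E_n$ is the set of $n\times n$ correlation matrices, $H=I_n-\one\one^{\mathsf T}/n$, and $\Cor(P)$ is the Gram matrix of the normalized centered rows of $P$, defined when no row is constant. We write $P_{t+1}=\Cor(P_t)$. Take $\sigma=1$ on the large class and $\sigma=-1$ on the small class, and put
\[
q=\frac mn\leq\frac12,\qquad p=1-q,\qquad \kappa=4pq=\frac e2 .
\]
For $P\in[-1,1]^{n\times n}$ let
\[
\eta=\dev(P)=\max_{k,l}|P_{kl}-\sigma_k\sigma_l|,\qquad T(P)=\frac{\eta}{2-\eta}.
\]
The \emph{aligned rows} of $P$ are the vectors $\sigma_kP(k,:)H$. For $P\in\E_n$, the \emph{aligned Gram vectors} are unit vectors $w_k$ with $w_k\cdot w_l=\sigma_k\sigma_lP_{kl}$. Thus $T(P)$ is the squared tangent of half the largest angle between them, and the normalized aligned rows of $P$ are aligned Gram vectors of $\Cor(P)$. Let $U(P)=\tan^2\theta$, where $\theta<\pi/2$ is the least angular radius of a cap containing all $w_k$; put $U(P)=\infty$ if there is no such cap. The triangle inequality gives $T(P)\leq U(P)$. The values at $P_t$ are denoted by $\eta_t,T_t,U_t$.

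The \emph{radius of convergence} $\rho$ is the largest number such that every $P_0\in\E_n$ with $\dev(P_0)<\rho$ has a well-defined trajectory converging to $P^*$. The radius $\rho_b\leq\rho$ is defined in the same way for $P_0\in[-1,1]^{n\times n}$, the class admitted by Kruskal.

\begin{theorem}[One-step bound and quadratic convergence]\label{thm:main}
Let $n\geq2$, $P_0\in[-1,1]^{n\times n}$, and $M(T)=\min\{\kappa,\,q(2-T)^2\}$. If $T_0<1$ and $T_0^2\leq M(T_0)$, then $P_1$ is defined and
\begin{equation}\label{eq:step}
T_1\leq\frac{T_0^2}{M(T_0)}.
\end{equation}
If
\[
\dev(P_0)<\gamma_*(q)=\frac{16q}{1+12q+\sqrt{1+8q}},
\]
then $T_0<M_0:=M(T_0)$, all iterates are defined, and $T_t\leq M_0(T_0/M_0)^{2^t}$. In particular $P_t\to P^*$. For every partition, $\gamma_*(q)>\gamma(e)$.
\end{theorem}

For equal classes the threshold rises from $3-\sqrt5\approx0.764$ to $8/(7+\sqrt5)\approx0.866$. This also exceeds Kruskal's value $\beta(2)\approx0.781$.

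\begin{theorem}[Cap criterion]\label{thm:cap}
Let $n\geq2$ and $P_0\in\E_n$. If $U_0<\kappa$, then all iterates are defined, $P_t\to P^*$, and
\begin{equation}\label{eq:cap}
U_{t+1}\leq\frac{U_t^2}{\kappa},\qquad T_t\leq U_t\leq\kappa\,(U_0/\kappa)^{2^t}.
\end{equation}
\end{theorem}

\begin{theorem}[The exact radius]\label{thm:radius}
There is an absolute constant $q_0>0$ such that, whenever $m/n\leq q_0$,
\begin{equation}\label{eq:radius}
\rho\geq\frac{2e}{2+e}=\frac{8pq}{1+4pq},\qquad
\rho_b\geq\frac{8q\sqrt p}{1+6q\sqrt p}.
\end{equation}
If moreover $m$ and $n-m$ are even, both inequalities are equalities.
\end{theorem}

By Theorem~\ref{thm:main}, the convergence inside these radii is eventually quadratic. Some restriction on $m/n$ is necessary: the first inequality in~\eqref{eq:radius} fails for $n=12$, $m=4$ (Remark~\ref{rem:twelve}).

\begin{theorem}[Attained bounds and counterexamples]\label{thm:examples}
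Let both classes have even size, in any ratio.
\begin{enumerate}
\item[(a)] For every $T_0\in(0,1)$ with $T_0^2\leq M(T_0)$, a correlation matrix attains~\eqref{eq:step}.
\item[(b)] For every $U_0\in(0,\kappa)$, a trajectory attains~\eqref{eq:cap} at all times. There is a fixed point with $U=\kappa$.
\item[(c)] The radii $\rho$ and $\rho_b$ are at most the respective right sides of~\eqref{eq:radius}.
\item[(d)] If $e<2/3$, there is a nonempty relatively open set of positive-definite correlation matrices with deviation below $\beta(e)$ whose trajectories converge to a sign pattern different from $P^*$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:example} gives a concrete counterexample to Kruskal's criterion. Theorems~\ref{thm:main} and~\ref{thm:cap} are proved in Section~\ref{sec:bounds}, and the inequalities~\eqref{eq:radius} in Section~\ref{sec:radius}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:examples}, whose part~(c) supplies the equalities in Theorem~\ref{thm:radius}.

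\section{Kruskal's threshold and a fixed point inside it}\label{sec:example}
Take $n=22$ and $m=2$, so that $e=80/121$. Let $v,v'$ be unit vectors with inner product $a=81/161$, and let $P$ be the Gram matrix of
\[
\underbrace{v,\ldots,v}_{10},\quad\underbrace{v',\ldots,v'}_{10},\quad -v,\quad -v'.
\]
The last two indices form the small class. The centered rows of types $v$ and $v'$ have common squared Euclidean length and inner product
\[
11(1+a^2)-\frac{81(1+a)^2}{22}=\frac{880\cdot161}{161^2},\qquad
22a-\frac{81(1+a)^2}{22}=\frac{880\cdot81}{161^2},
\]
respectively. Their correlation is again $a$, and the last two rows are their negatives. Hence $\Cor(P)=P\neq P^*$.

The deviation of $P$ is $\eta=80/161$. Kruskal's condition $\eta<\beta(e)$ is equivalent to $\eta<e(1-\eta^2)$, which here reads
\[
121\cdot161=19481<19521=161^2-80^2.
\]
So $P$ satisfies the condition, and its trajectory does not converge to $P^*$.

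\section{Two geometric bounds and quadratic convergence}\label{sec:bounds}
We regard vectors in $\R^n$ as functions of the index; products and inequalities are taken entrywise. The averages over all indices, over the large class, and over the small class are $\av$, $\av_+$, and $\av_-$. We use $\langle x,y\rangle=\av(xy)$ and $\|x\|^2=\av x^2$, so that $\|Hx\|^2$ is the variance of $x$. Splitting the variance between and within the classes gives
\begin{equation}\label{eq:anova}
\|H(\sigma v)\|^2=pq(\av_+v+\av_-v)^2+p\Var_+v+q\Var_-v.
\end{equation}
Here $\sqrt{pq}\,(\av_+v+\av_-v)$ is the component of $H(\sigma v)$ in the direction of $H\sigma$. For a constant $b$ we also have
\begin{equation}\label{eq:expand}
\|H(\sigma(b+v))\|^2=\kappa b^2+\kappa b(\av_+v+\av_-v)+\av v^2-(p\av_+v-q\av_-v)^2.
\end{equation}

If $T(P)\leq T<1$, we can write
\begin{equation}\label{eq:B}
\sigma_k\sigma_lP_{kl}=\frac{1+TB_{kl}}{1+T},\qquad |B_{kl}|\leq1.
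\end{equation}
Let $B_k$ be the $k$th row of $B$. The $k$th aligned row of $P$ is a positive multiple of $H(\sigma(1+TB_k))$. It is nonzero because $\sigma(1+TB_k)$ takes both signs. For a pair $i,j$ put
\begin{equation}\label{eq:SD}
S=\tfrac12(B_i+B_j),\qquad D=\tfrac12(B_i-B_j),\qquad\text{so that}\quad |S|+|D|\leq1.
\end{equation}
Rows $i$ and $j$ are then proportional to $x\pm y$, where $x=H(\sigma(1+TS))$ and $y=TH(\sigma D)$. These two vectors have inner product $\|x\|^2-\|y\|^2$, and the product of their lengths is at most $\|x\|^2+\|y\|^2$. The angle $2\vartheta$ between them therefore satisfies
\begin{equation}\label{eq:pair}
\tan^2\vartheta\leq\frac{T^2\|H(\sigma D)\|^2}{\|H(\sigma(1+TS))\|^2}
\qquad\text{whenever the right side is at most }1.
\end{equation}

\begin{lemma}[A variance inequality]\label{lem:variance}
Let $0\leq T<1$, $T^2\leq M=M(T)$, and $|S|+|D|\leq1$. Then
\[
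\|H(\sigma(1+TS))\|^2\geq M\,\av D^2.
\]
\end{lemma}
\begin{proof}
Put $s=\min\{1,1+S\}$, so that $|D|\leq s\leq1$. Truncating the entries of $\sigma(1+TS)$ to $[-1,1]$ produces $\sigma(1-T+Ts)$ and does not increase the variance. Let $x=\av_+s$ and $y=\av_-s$. By~\eqref{eq:expand}, $s^2\leq s$, and $M\geq T^2$,
\begin{multline*}
\|H(\sigma(1-T+Ts))\|^2-M\av s^2\\
\geq\kappa(1-T)^2+\kappa T(1-T)(x+y)-T^2(px-qy)^2-(M-T^2)(px+qy).
\end{multline*}
The right side is concave on $[0,1]^2$. Its values at $(0,0)$, $(1,0)$, $(0,1)$, and $(1,1)$ are
\[
\kappa(1-T)^2,\qquad p\bigl(q(2-T)^2-M\bigr),\qquad q\bigl(p(2-T)^2-M\bigr),\qquad\kappa-M.
\]
All four are nonnegative, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:variance} and~\eqref{eq:pair}, applied to every pair, give~\eqref{eq:step}. The equation $T=q(2-T)^2$ has exactly one root in $(0,1)$, namely
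\begin{equation}\label{eq:Tstar}
T_*=\frac{8q}{1+4q+\sqrt{1+8q}},
\end{equation}
and the corresponding deviation is $2T_*/(1+T_*)=\gamma_*(q)$. Since $1-2pq\leq p<1$, we have $q(2-\kappa)^2<\kappa$, so $T_*<\kappa$. Thus, on $[0,1]$, the inequality $T<M(T)$ holds exactly for $T<T_*$. If $T_0<T_*$, then induction and the monotonicity of $M$ give $T_{t+1}\leq T_t^2/M_0\leq T_t$. The stated rate follows.

Finally, $T^2+q(2-T)^2\geq4q/(1+q)>\kappa$, so
\begin{equation}\label{eq:compare}
T^2+M(T)>\kappa\qquad(T>0).
\end{equation}
The deviation $\gamma(e)$ corresponds to the positive root of $T+T^2=\kappa$. At this root~\eqref{eq:compare} gives $T<M(T)$, and hence $\gamma(e)<\gamma_*(q)$.
\end{proof}

The bound~\eqref{eq:AH} comes from enclosing the aligned rows in a ball~\cite[Lemma~3.1]{AH}. For the cap criterion we enclose them in an ellipsoid. The trace argument below is akin to the classical derivation of Monge's director sphere.

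\begin{lemma}[Directions in an ellipsoid]\label{lem:ellipsoid}
Let $g\neq0$, and let $L$ be a linear map between Euclidean spaces with $\tr LL^{\mathsf T}\leq\Theta\|g\|^2$, where $0<\Theta<1$. Then the vectors $g+Ly$, $|y|\leq1$, are nonzero, and their directions lie in a cap of angular radius $\arctan\sqrt\Theta$.
\end{lemma}
\begin{proof}
Normalize $\|g\|=1$ and put $A=gg^{\mathsf T}-LL^{\mathsf T}$. Since $\tr A\geq1-\Theta>0$ and $A\preceq gg^{\mathsf T}$, the operator $A$ has exactly one positive eigenvalue $\mu$, and $\mu\leq1$. Let $o$ be a corresponding unit eigenvector with $\langle g,o\rangle>0$. The other eigenvalues are nonpositive and have sum at least $1-\Theta-\mu\geq-\Theta\mu$. So each of them is at least $-\Theta\mu$.

Let $x=o+v$ with $v\perp o$ and $\|v\|^2<1/\Theta$. Then $\langle x,Ax\rangle>0$, that is, $|\langle g,x\rangle|>|L^{\mathsf T}x|$. These vectors $x$ form a convex set containing $o$, so $\langle g,x\rangle$ is positive on it. Consequently $f=g+Ly$ satisfies $\langle f,o+v\rangle>0$ for all such $v$. Thus $\langle f,o\rangle>0$. Taking $v$ opposite to the component $f^\perp$ of $f$ orthogonal to $o$ gives $\|f^\perp\|\leq\sqrt\Theta\,\langle f,o\rangle$.
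\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $0<U=U(P)<\kappa$; if $U=0$, then $P=P^*$. With $o$ the center of the cap, write
\[
w_k=c_k(o+\sqrt U\,y_k),\qquad y_k\perp o,\quad|y_k|\leq1,\quad c_k=(1+U|y_k|^2)^{-1/2}.
\]
The $k$th aligned row is $c_k(g+Ly_k)$, where $g=H(\sigma c)$ and $Lx=UH\bigl((\sigma_lc_l\,x\cdot y_l)_l\bigr)$. Since $c\geq(1+U)^{-1/2}$, identity~\eqref{eq:anova} gives $\|g\|^2\geq\kappa/(1+U)$. Moreover,
\[
\tr LL^{\mathsf T}\leq U^2\av(c^2|y|^2)=U\av(1-c^2)\leq\frac{U^2}{1+U}.
\]
Lemma~\ref{lem:ellipsoid} with $\Theta=U^2/\kappa<1$ shows that $\Cor(P)$ is defined and $U(\Cor(P))\leq U^2/\kappa$. Induction completes the proof.
\end{proof}

\begin{corollary}[An explicit threshold for unbalanced classes]\label{cor:explicit}
If $q\leq1/5$, then
\[
\rho\geq\rho_b\geq\frac{8q\sqrt p}{\sqrt{1+4pq^2}+6q\sqrt p}.
\]
\end{corollary}
\begin{proof}
The stated deviation corresponds to the positive root $T'$ of $T^2=16pq^2(1-T)$. For $q\leq1/5$ we have $4p^2(p-2q)>1$, which says that $2q/p<T'$. Given $P$ with $T(P)<T'$, choose $T\in[2q/p,T')$ with $T\geq T(P)$ and use~\eqref{eq:B}.

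Fix a row and put $s=(1+B_k)/2\in[0,1]^n$, $x=\av_+s$, and $y=\av_-s$. By~\eqref{eq:anova}, the vector $H(\sigma(1+TB_k))$ has component $\sqrt\kappa\,(1-T+Tx+Ty)$ along $H\sigma$. Its orthogonal component has squared length at most $4T^2(px(1-x)+qy)$. Since $1-T+Tx=(1-T)(1-x)+x$,
\[
(1-T+Tx+Ty)^2\geq4(1-T)x(1-x)+2T(1-T)y\geq\frac{4(1-T)}p\bigl(px(1-x)+qy\bigr).
\]
Hence $U(\Cor(P))\leq T^2/(4q(1-T))<\kappa$, and Theorem~\ref{thm:cap} applies.
\end{proof}

\subsection*{Comparison of the thresholds}
In terms of $T$, the bound~\eqref{eq:AH} is $\eta^+\leq2T^2/\kappa$, while~\eqref{eq:step} is $\eta^+\leq2T^2/(T^2+M(T))$. By~\eqref{eq:compare}, the latter is strictly smaller for $T>0$. For even classes with $q\leq1/5$, Theorem~\ref{thm:examples}(c) shows that the threshold of Corollary~\ref{cor:explicit} exceeds $0.97\rho_b$. For even classes and $q\to0$, up to errors $O(q^3)$,
\[
\gamma=8q-72q^2,\quad\gamma_*=8q-64q^2,\quad\rho_b=8q-52q^2,\quad\rho=8q-40q^2,\quad\beta=8q-8q^2.
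\]

Near the balanced case Kruskal's criterion is true. Both $\gamma_*$ and $\beta$ increase with $q$, the value $q=3/8$ gives $e=15/8$, and
\[
\gamma_*(1/3)>0.77>\beta(15/8),\qquad\gamma_*(3/8)=4/5>\beta(2).
\]
Therefore $\beta(e)<\gamma_*(q)$ for all $q\in[1/3,1/2]$.

\section{The radius of convergence for strongly unbalanced classes}\label{sec:radius}
In this section $q$ is smaller than a suitable absolute constant. All implied constants are absolute; they do not depend on $n$, $m$, the matrix, the index, or the time. We follow one pair of Gram vectors for $O(\log(1/q))$ steps and describe the other vectors relative to that pair.

Fix indices $i,j$. We say that $P\in\E_n$ has the \emph{chart} $(\tau,s,r)$, with $\tau>0$, if there are orthonormal vectors $o,o'$ such that
\[
\sqrt{1+\tau}\,w_k=c_k\bigl(o+\sqrt\tau\,(s_ko'+r_k)\bigr),\qquad
c_k=\Bigl(\frac{1+\tau}{1+\tau(s_k^2+|r_k|^2)}\Bigr)^{1/2},
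\]
where $r_k\perp o,o'$, $(s_i,r_i)=(1,0)$, and $(s_j,r_j)=(-1,0)$. Thus $o$ and $o'$ point along $w_i+w_j$ and $w_i-w_j$. The chart exists if $w_i\neq w_j$ and $w_k\cdot(w_i+w_j)>0$ for all $k$. We have
\begin{gather}
(1+\tau)\,w_k\cdot w_l=c_kc_l(1+\tau s_ks_l+\tau\,r_k\cdot r_l),\label{eq:chart}\\
T(P)\leq U(P)\leq\tau\max_k(s_k^2+|r_k|^2).\label{eq:chartT}
\end{gather}
By~\eqref{eq:chart}, the $k$th aligned row is a positive multiple of $f_k=g+\tau s_kd+\tau z_k$, where
\[
g=H(\sigma c),\qquad d=H(\sigma cs),\qquad z_k=H\bigl((\sigma_lc_l\,r_k\cdot r_l)_l\bigr).
\]
Call the chart \emph{regular} if $\tau\leq2\kappa$, $|s|\leq3$, $|r|\leq3$, and $\|d\|^2\geq1/2$.

\begin{lemma}[One step in a chart]\label{lem:chart}
If $P$ has a regular chart, then $\Cor(P)$ is defined and has a chart $(\tau^+,s^+,r^+)$ for the same pair, with
\begin{gather}
\tau^+\leq\tau^2\|d\|^2/\|g\|^2,\label{eq:tau}\\
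s_k^+-s_k=O\bigl(q|1-s_k^2|+|r_k|\,\av|r|\bigr),\label{eq:s}\\
|r_k^+|\leq(1+O(q))\min_{\alpha\in\R}\|z_k-\alpha g\|/\|d\|.\label{eq:r}
\end{gather}
In particular, $|r_k^+|^2=O(|r_k|^2\,\av|r|^2)$.
\end{lemma}
\begin{proof}
Since $c=1+O(q)$, the entries of $g$ are $O(q)$ on the large class and $-2+O(q)$ on the small class. The entries of $d$ and $z_k$ are bounded. Hence $\|g\|^2=4q+O(q^2)$, and both $\langle g,d\rangle$ and $\langle g,z_k\rangle$ are $O(q)$. Put $\omega=|r_k|\,\av|r|$. As $g$ and $d$ are centered and bounded, $\langle g,z_k\rangle$ and $\langle d,z_k\rangle$ are $O(\omega)$.

Write $z_k=\alpha_1g+\alpha_2d+z^\perp$ with $z^\perp\perp g,d$. The Gram determinant of $g,d$ is at least $q$, so Cramer's rule gives $\alpha_1=O(\min\{1,\omega/q\})$ and $\alpha_2=O(\omega)$. Therefore
\begin{equation}\label{eq:fk}
\frac{f_k}{1+\tau\alpha_1}=g+\tau s'd+(1+O(q))\,\tau z^\perp,\qquad s'=s_k+O(\omega).
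\end{equation}

The vectors $f_i=g+\tau d$ and $f_j=g-\tau d$ are independent and have positive inner product. We can thus write them as $N(1\pm b)(o_+\pm\sqrt{\tau^+}\,o_+')$, with $o_+,o'_+$ orthonormal, $N>0$, $0<\tau^+<1$, and
\[
|b|=\frac{\bigl|\|f_i\|^2-\|f_j\|^2\bigr|}{(\|f_i\|+\|f_j\|)^2}\leq\frac{\tau|\langle g,d\rangle|}{\|g\|^2}=O(\tau).
\]
Then $g=N(o_++b\sqrt{\tau^+}\,o'_+)$ and $\tau d=N(bo_++\sqrt{\tau^+}\,o'_+)$. It follows that
\[
\frac{\tau^2\|d\|^2}{\|g\|^2}=\frac{b^2+\tau^+}{1+b^2\tau^+}\geq\tau^+,\qquad
N^2\tau^+=\tau^2\|d\|^2-N^2b^2=(1+O(q))\,\tau^2\|d\|^2,
\]
where we used $N^2\leq\|g\|^2=O(q)$. The first relation is~\eqref{eq:tau}. The vector~\eqref{eq:fk} has component $N(1+bs')>0$ along $o_+$, so the new chart exists, and
\[
s_k^+=\frac{s'+b}{1+bs'}=s'+\frac{b(1-s'^2)}{1+bs'},\qquad
r_k^+=(1+O(q))\frac{\tau z^\perp}{N\sqrt{\tau^+}}.
\]
These formulas give~\eqref{eq:s} and~\eqref{eq:r}. The last assertion follows from~\eqref{eq:r} with $\alpha=0$.
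\end{proof}

\begin{proposition}[Convergence up to the fixed-point level]\label{prop:radius}
If $q$ is sufficiently small, every $P_0\in\E_n$ with $T_0<\kappa$ has a well-defined trajectory converging to $P^*$.
\end{proposition}
\begin{proof}
Suppose that the assertion fails for $P_0$. By Theorem~\ref{thm:main} and~\eqref{eq:Tstar}, we have $T_t\geq T_*=\kappa(1-O(q))$ whenever $P_t$ is defined. Put $\bar\eta=2\kappa/(1+\kappa)>\eta_0$. After replacing $P_0$ by one of its iterates, we may assume that
\begin{equation}\label{eq:start}
\bar\eta-\eta_t\leq2(\bar\eta-\eta_0)\qquad\text{whenever $P_t$ is defined},
\end{equation}
with $\eta_0<\bar\eta$ still. Since $T_0<1$, the matrix $P_1$ is defined. Fix a pair $i,j$ at which $\dev(P_1)$ is attained.

\smallskip
\emph{Step 1: the defect and the first iterate.}
Define $B,S,D$ from $P_0$ by~\eqref{eq:B} and~\eqref{eq:SD}, with $T=\kappa$. Put
\begin{gather*}
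\delta=1-D^2,\qquad\psi=S+\delta,\\
\epsilon=\av_+\delta,\qquad u=\av_-\delta,\qquad\zeta=\av_-\psi,\qquad\Delta=\epsilon+q\zeta+q^2u.
\end{gather*}
All errors will be measured against the defect $\Delta$. From $|S|\leq1-|D|\leq\delta$ we obtain
\begin{equation}\label{eq:psi}
\psi\geq|D|(1-|D|)\geq\tfrac12|D|\delta,\qquad\delta^2=\delta+O(\psi),\qquad S^2=\delta+O(\psi).
\end{equation}
The entries of $B$ lie in $[1-2\eta_0/\bar\eta,\,1]$. Hence $|D|\leq\eta_0/\bar\eta$ and $\Delta\geq\epsilon\geq1-\eta_0/\bar\eta>0$. By~\eqref{eq:start},
\begin{equation}\label{eq:lower}
T_t\geq\kappa(1-O(\Delta))\qquad\text{whenever $P_t$ is defined}.
\end{equation}

By~\eqref{eq:expand}, $\|H(\sigma(1+\kappa S))\|^2=\kappa(1+O(q))$. Thus~\eqref{eq:pair} applies, and $T_1\geq T_*$ forces
\begin{equation}\label{eq:varD}
\|H(\sigma D)\|^2=1-p\epsilon-qu-(\av\sigma D)^2=1-O(q).
\end{equation}
In particular, $\Delta=O(q)$ and $\av_+D=O(\sqrt q)$. The vector $a=\delta+\Delta$ satisfies
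\begin{equation}\label{eq:a}
\av_+a=O(\Delta),\qquad q^2\av_-a=O(\Delta),\qquad\av a=O(q),\qquad\av\sqrt a=O(\sqrt\Delta).
\end{equation}
If $v=O(qa)$ entrywise, then~\eqref{eq:expand} and~\eqref{eq:a} give
\[
\kappa^{-1}\|H(\sigma(1+v))\|^2=1+\av_-v+\tfrac14\av_-v^2+O(q\Delta),
\]
and therefore
\begin{equation}\label{eq:log}
\log\frac{\|H(\sigma(1+v))\|^2}\kappa=\av_-v+\tfrac14\av_-v^2-\tfrac12(\av_-v)^2+O(q\Delta).
\end{equation}
Take $v=\kappa S$. Since $\av_-S=\zeta-u$ and $\av_-S^2=u+O(\zeta)$, the right side equals
\[
4q\zeta-4qu+8q^2u-8q^2u^2+O(q\Delta).
\]
The logarithm of~\eqref{eq:varD} is at most $-p\epsilon-qu-q^2u^2/2$. Put
\[
x_*=3qu-3q^2u+\tfrac92q^2u^2;
\]
this will be the repelling level of the recurrence in Step~4. Now~\eqref{eq:pair} yields
\begin{equation}\label{eq:X1}
\log(T_1/\kappa)-x_*\leq-\epsilon-4q\zeta-q^2u(5-3u)+O(q\Delta)\leq0.
\end{equation}

\smallskip
\emph{Step 2: the charts of $P_0$ and $P_1$.}
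We have $\av_+|D|\geq1-\epsilon$ and $\av_+D=O(\sqrt q)$, so each sign of $D$ occurs on at least a third of the large class. Hence there are $k,l$ with $D_k\geq1-3\epsilon$ and $D_l\leq-1+3\epsilon$. Note that $|w_k-w_l|^2=\bar\eta(1-B_{kl})$ for all pairs and that $1-B_{ij}=2D_i$. By Cauchy--Schwarz,
\[
2-6\epsilon\leq D_k-D_l=\bar\eta^{-1}(w_i-w_j)\cdot(w_k-w_l)\leq2\sqrt{D_i}.
\]
Thus $S_i=1-D_i=O(\epsilon)$. Comparing~\eqref{eq:B} with~\eqref{eq:chart} shows that the chart $(\tau,s,r)$ of $P_0$ satisfies
\[
\tau=\frac{\kappa D_i}{1+\kappa S_i},\qquad c=\frac{1+\kappa S}{1+\kappa S_i},\qquad cs=\frac D{D_i}.
\]
Consequently
\begin{equation}\label{eq:zero}
\tau=\kappa(1+O(q)),\qquad c=1+\kappa S+O(q\Delta),\qquad s=D+O(\Delta+q\delta).
\end{equation}
The distance from $w_k$ to the span of $w_i,w_j$ is at most its distance to the nearer of these two vectors. So
\[
\frac{\tau c_k^2|r_k|^2}{1+\tau}\leq\bar\eta(1-S_k-|D_k|)\leq2\bar\eta\delta_k,
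\qquad\text{whence}\quad|r_k|^2\leq5\delta_k.
\]
By~\eqref{eq:varD}, $\|d\|^2=1+O(q)$, and the chart is regular. Lemma~\ref{lem:chart} and~\eqref{eq:a} give a chart $(\tau_1,s^{(1)},r^{(1)})$ of $P_1$ with
\begin{equation}\label{eq:one}
s^{(1)}=D+O(\Delta+q\delta+\sqrt{\Delta\delta}),\qquad|r^{(1)}|^2=O(q\delta).
\end{equation}
The choice of $i,j$ gives $\tau_1=T_1$, and also
\begin{equation}\label{eq:inside}
|s^{(1)}|\leq1.
\end{equation}
Indeed, if $s_k^{(1)}>1$, then $c_k<1$ in the chart of $P_1$. By~\eqref{eq:chart}, the aligned Gram vectors of $P_1$ would then satisfy $w_k\cdot w_j<w_i\cdot w_j$. The case $s_k^{(1)}<-1$ is symmetric.

\smallskip
\emph{Step 3: the transverse part of $P_1$.}
We claim that
\begin{equation}\label{eq:R1}
q\,\av_-|r^{(1)}|^2\leq q^2u(4-3u)+O(\sqrt q\,\Delta).
\end{equation}
We work in the chart of $P_0$. The vector $z_k-\delta_kg$ is obtained by centering the vector with entries $\sigma_lc_l(r_k\cdot r_l-\delta_k)+\delta_k$. These entries are $O(\sqrt{\delta_ka_l})$ on the large class and $2\delta_k-r_k\cdot r_l+O(q\sqrt{\delta_k})$ on the small class. Hence~\eqref{eq:r} gives
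\begin{equation}\label{eq:rk}
|r_k^{(1)}|^2\leq q\,\av_-(r_k\cdot r-2\delta_k)^2+O\bigl(\delta_k(\Delta+q^2)\bigr).
\end{equation}
For all $k,l$ we have
\begin{equation}\label{eq:pointwise}
(r_k\cdot r_l-2\delta_k)^2\leq\delta_k(4-3\delta_l)+O\bigl(\psi_k+\delta_k\sqrt{\psi_l}+q\delta_k\bigr).
\end{equation}
To see this, note from~\eqref{eq:psi} that $\delta\leq4\psi$ where $|D|\geq1/2$. Where $|D|<1/2$, we have $\delta\geq3/4$, and each of $D$, $1-\delta$, and $1+S$ is $O(\psi)$. There are three cases.
\begin{itemize}
\item If $|D_k|\geq1/2$, the left side of~\eqref{eq:pointwise} is $O(\delta_k)=O(\psi_k)$.
\item If $|D_k|<1/2\leq|D_l|$, the left side is $4\delta_k^2+O(\sqrt{\psi_l})$, and $\delta_l=O(\psi_l)$.
\item If $|D_k|,|D_l|<1/2$, we expand~\eqref{eq:chart} using~\eqref{eq:zero} to get
\[
r_k\cdot r_l=B_{kl}-S_k-S_l-D_kD_l+O(q).
\]
Thus $r_k\cdot r_l-2\delta_k=B_{kl}+O(\psi_k+\psi_l+q)$. Here $B_{kl}^2\leq1$, while $\delta_k(4-3\delta_l)=1+O(\psi_k+\psi_l)$.
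\end{itemize}
Now average~\eqref{eq:rk} and~\eqref{eq:pointwise} over the small class. The error in~\eqref{eq:R1} is $O(q^2\zeta+q^2u\sqrt\zeta+q^3u+q\Delta)$. Since $qu\leq\sqrt\Delta$ and $\zeta\leq\Delta/q$, it is $O(\sqrt q\,\Delta)$, as claimed.

\smallskip
\emph{Step 4: the later iterates.}
Let $t_*=2+\lceil2\log_{3/2}(1/q)\rceil$. We show by induction that, for $1\leq t\leq t_*$, the matrix $P_t$ is defined and has a chart $(\tau_t,s^{(t)},r^{(t)})$, and that for $t\geq2$, with $x_t=\log(\tau_t/\kappa)$,
\begin{equation}\label{eq:induction}
|s^{(t)}-s^{(1)}|\leq(t-1)q^{7/8}a,\qquad|r^{(t)}|^2\leq q^{3/2}a,\qquad x_t-x_*\leq-(3/2)^{t-2}\Delta.
\end{equation}
The case $t=1$ was treated in Step~2. Assume the statement at time $t$ and drop the superscripts. Since $t_*q^{7/8}\leq q^{3/4}$, relations~\eqref{eq:one} and~\eqref{eq:induction} give
\begin{equation}\label{eq:st}
s=D+O(\Delta+q^{3/4}\delta+\sqrt{\Delta\delta}),\qquad|r|^2=O(qa),
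\end{equation}
with constants independent of $t$. Put $h=1-s^2-|r|^2$. Both $h$ and $1-s^2$ equal $\delta+O(\Delta+q^{3/4}\delta+\sqrt{\Delta\delta})$. So they are $O(a)$, and $h\geq-O(\Delta)$ by the arithmetic--geometric mean inequality. By~\eqref{eq:chartT} and~\eqref{eq:lower},
\begin{equation}\label{eq:xlower}
x_t\geq-O(\Delta).
\end{equation}
Also $x_t\leq x_*$, by~\eqref{eq:X1} or~\eqref{eq:induction}. Hence $x_t=O(q)$. As $cs=D+O(\sqrt q)$, relation~\eqref{eq:varD} shows that the chart is regular. Lemma~\ref{lem:chart} and~\eqref{eq:a} give the next chart, with
\[
s^+-s=O(qa+q\sqrt{a\Delta})=O(qa),\qquad|r^+|^2=O(q^2a).
\]
This proves the first two inequalities of~\eqref{eq:induction} at time $t+1$.

For the third, write $\approx$ for equality up to $O(\sqrt q\,\Delta)$, and put $R_t=q\,\av_-|r|^2$. Then $R_1=O(\Delta)$ by~\eqref{eq:one}, and $R_t\approx0$ for $t\geq2$. By~\eqref{eq:psi}, $\av_-(|D|\delta)\leq2\zeta$ and $\av_-(|D|\sqrt\delta)\leq\sqrt{2\zeta}$. Using $|s^2-D^2|\leq2|D||s-D|+|s-D|^2$ and~\eqref{eq:st}, we obtain
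\begin{equation}\label{eq:s2}
q\,\av_-|s^2-D^2|=O\bigl(q\Delta+q^{7/4}\zeta+q\sqrt{\Delta\zeta}+q^{5/2}u\bigr)\approx0.
\end{equation}
It follows that $q\av_-h\approx qu-R_t$ and $q\av_-|h-\delta|=O(\Delta)$. With~\eqref{eq:psi}, this also gives $q^2\av_-h^2\approx q^2u$.

We have $c=(1-\lambda h)^{-1/2}$, where $\lambda=\tau_t/(1+\tau_t)=4q-20q^2+4qx_t+O(q^3)$. Hence $v=c-1$ satisfies
\[
v=(2q-10q^2+2qx_t)h+6q^2h^2+O(q^3a),
\]
and so
\[
\av_-v\approx2qu-4q^2u+2qux_t-2R_t,\qquad\av_-v^2\approx4q^2u,\qquad(\av_-v)^2\approx4q^2u^2.
\]
By~\eqref{eq:log},
\[
\log(\|g\|^2/\kappa)\approx2qu-3q^2u-2q^2u^2+2qux_t-2R_t.
\]
Next, $\|d\|^2\leq\av(c^2s^2)$. On the large class, \eqref{eq:inside} and~\eqref{eq:induction} give $c^2s^2\leq1+O(q^{3/4}a)$. On the small class, $c^2s^2=D^2+O(qaD^2+|s^2-D^2|)$. By~\eqref{eq:psi}, \eqref{eq:a}, and~\eqref{eq:s2}, $\|d\|^2\leq1-qu+O(\sqrt q\,\Delta)$. Thus
\[
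\log\|d\|^2\leq-qu-\tfrac12q^2u^2+O(\sqrt q\,\Delta).
\]
Inserting the last two displays into~\eqref{eq:tau} yields
\[
x_{t+1}\leq(2-2qu)x_t-3qu+3q^2u+\tfrac32q^2u^2+2R_t+O(\sqrt q\,\Delta).
\]
By the definition of $x_*$, this can be written as
\begin{equation}\label{eq:recurrence}
x_{t+1}-x_*\leq(2-2qu)(x_t-x_*)+2R_t+O(\sqrt q\,\Delta).
\end{equation}
For $t=1$, the estimates~\eqref{eq:X1} and~\eqref{eq:R1} give
\begin{align*}
x_2-x_*&\leq-2\epsilon-8q\zeta-2q^2u(5-3u)+2q^2u(4-3u)+O(\sqrt q\,\Delta)\\
&\leq-2\Delta+O(\sqrt q\,\Delta)\leq-\Delta.
\end{align*}
For $t\geq2$ we have $R_t\approx0$ and $x_t-x_*\leq-\Delta$, so~\eqref{eq:recurrence} gives $x_{t+1}-x_*\leq\frac32(x_t-x_*)$. The induction is complete.

Finally, $x_*\leq4qu\leq4\Delta/q$. At $t=t_*$ we therefore have $x_t\leq(4q^{-1}-q^{-2})\Delta$. As $\Delta>0$, this contradicts~\eqref{eq:xlower} when $q$ is small.
\end{proof}

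\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:radius}]
The condition $\eta_0<2e/(2+e)$ is the same as $T_0<\kappa$, so Proposition~\ref{prop:radius} gives the bound on $\rho$.

Now let $P_0\in[-1,1]^{n\times n}$ and $\eta_0<8q\sqrt p/(1+6q\sqrt p)$. Then
\[
\frac{T_0}{2-T_0}=\frac{\eta_0}{4-3\eta_0}<2q\sqrt p\leq\frac{\kappa}{2-\kappa},
\]
where the last step uses $1-2pq\leq\sqrt p$. Hence $T_0^2<\kappa q(2-T_0)^2$ and $T_0<\kappa$. By~\eqref{eq:step}, $T_1<\kappa$. Proposition~\ref{prop:radius} applies to $P_1\in\E_n$.
\end{proof}

\section{Exact trajectories and sharpness}\label{sec:sharp}
Our extremal trajectories have Gram vectors on two lines. Families of this kind, with one line occupied equally in both directions, were used in~\cite[Propositions~4.1 and~5.1]{AH}; for $n=4$ see also~\cite[\S3]{Cheng}. Here we instead split each \emph{class} evenly between the two lines. For balanced even classes this recovers the squaring law of~\cite[Proposition~5.1]{AH}, whose linearizing variable is our $T$.

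For a nonconstant $\xi\in\{-1,1\}^n$ and $T>0$, define
\[
Q(T)_{kl}=\sigma_k\sigma_l\,\frac{1+T\xi_k\xi_l}{1+T}.
\]
This is a correlation matrix with two distinct aligned Gram vectors, and $T(Q(T))=U(Q(T))=T$.

\begin{proposition}[An invariant family]\label{prop:family}
Suppose that $W=p\Var_+\xi+q\Var_-\xi>0$. Then $\Cor(Q(T))=Q(T^+)$ with $T^+\geq WT^2/\kappa$. If $\av_+\xi=\av_-\xi=0$, then $T^+=T^2/\kappa$.
\end{proposition}
\begin{proof}
The $k$th aligned row is a positive multiple of $H\sigma+\xi_kTH(\sigma\xi)$. We have $\|H\sigma\|^2=\kappa$. By~\eqref{eq:anova}, the component of $H(\sigma\xi)$ orthogonal to $H\sigma$ has squared length $W$. The two vectors $H\sigma\pm TH(\sigma\xi)$ therefore span a parallelogram of area $2T\sqrt{\kappa W}>0$, and their inner product is at most $\kappa-T^2W$. The angle $2\vartheta\in(0,\pi)$ between them satisfies
\[
\cot2\vartheta\leq\frac{\kappa-T^2W}{2T\sqrt{\kappa W}}=\cot\bigl(2\arctan(T\sqrt{W/\kappa})\bigr).
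\]
Thus $\Cor(Q(T))=Q(T^+)$ with $T^+=\tan^2\vartheta\geq WT^2/\kappa$. If both class means of $\xi$ vanish, then $W=1$ and equality holds throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples} and completion of the proof of Theorem~\ref{thm:radius}]
Choose $\xi$ with mean zero on each class. By Proposition~\ref{prop:family}, the trajectory of $Q(T_0)$ has $T_t=U_t=\kappa(T_0/\kappa)^{2^t}$, and $Q(\kappa)$ is a fixed point of deviation $2e/(2+e)$. This proves~(b), the bound on $\rho$ in~(c), and the case $M(T_0)=\kappa$ of~(a).

For the other case of~(a), let $T=T_0$ and take three unit vectors with pairwise inner products $(1-T)/(1+T)$. Use them as the aligned Gram vectors of the two halves $\xi=\pm1$ of the large class and of the small class, respectively. For $i,j$ in different halves, $(S,D)$ equals $(0,\pm1)$ on the large class and $(-1,0)$ on the small class. The vectors $H(\sigma(1+TS))$ and $H(\sigma D)$ are orthogonal, with squared lengths $pq(2-T)^2$ and $p$. So the half-angle between rows $i$ and $j$ has squared tangent $T^2/(q(2-T)^2)$. This proves~(a).

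Next define $P\in[-1,1]^{n\times n}$ by~\eqref{eq:B}, with $B_{kl}=\xi_k\xi_l$ for $l$ in the large class and $B_{kl}=-1$ for $l$ in the small class. Each aligned row of $P$ is one of the two rows just considered, according to the sign of $\xi_k$. Hence
\[
\Cor(P)=Q\Bigl(\frac{T^2}{q(2-T)^2}\Bigr).
\]
This is the fixed point $Q(\kappa)$ when $T/(2-T)=2q\sqrt p$, that is, when $\dev(P)=8q\sqrt p/(1+6q\sqrt p)$. Part~(c) follows, and with it the equalities in Theorem~\ref{thm:radius}.

For $\eta=2e/(2+e)$, the inequality $\eta<e(1-\eta^2)$ reduces to $e<2/3$. In that case $\dev(Q(T_0))<\beta(e)$ for some $T_0>\kappa$. Then $T_t\to\infty$, so the trajectory converges to $(\sigma\xi)(\sigma\xi)^{\mathsf T}\neq P^*$. The basin of this two-class pattern is relatively open in $\E_n$, by Theorem~\ref{thm:main} and the continuity of $\Cor$. Positive-definite matrices form a dense relatively open subset of $\E_n$, which gives~(d).
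\end{proof}

\begin{remark}[Odd class sizes]
Let $n\geq3$ and choose $\xi$ with both class sums in $\{0,1\}$. Then $W\geq W_0=1-1/(m(n-m))>0$. By Proposition~\ref{prop:family}, the trajectory of $Q(\kappa/W_0)$ has $T_t\geq\kappa/W_0$ for all $t$. So for $q\leq q_0$ and arbitrary parities,
\[
\frac{2e}{2+e}\leq\rho\leq\frac{2e}{2W_0+e}.
\]
\end{remark}

\begin{remark}[A restriction on the ratio is necessary]\label{rem:twelve}
Let $n=12$ and $m=4$, so that $2e/(2+e)=16/17$. Divide the large class into two groups of four and the small class into singletons. Let $w_k\cdot w_l$ equal $1$ within a group and $a>0$ between groups.

From time $1$ on, the aligned Gram vectors are $\cos\theta\,o\pm\sin\theta\,o'$ on the large class and $\cos\phi\,o+\sin\phi\,v_k$ on the small class. Here $o,o'$ are orthonormal, the unit vectors $v_k\perp o,o'$ form a centered regular tetrahedron, and $0<\theta,\phi<\pi/2$. By~\eqref{eq:anova},
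\[
\tan^2\theta^+=\frac{3\tan^2\theta\,\sin^2\theta}{(\cos\theta+\cos\phi)^2},\qquad
\tan^2\phi^+=\frac{\tan^2\phi\,\sin^2\phi}{2(\cos\theta+\cos\phi)^2}.
\]
For $a=1/17$, the same identity gives $\tan^2\theta_1=48/25$ and $\tan^2\phi_1=2$. Then $\tan^2\theta_2>2.8$ and $\tan^2\phi_2>0.49$, so $\tan^2\theta_3>3.4$. The condition $\tan^2\theta\geq3$ is preserved by the recurrence and excludes convergence to $P^*$. By continuity it also holds at time $3$ for some $a>1/17$. Hence $\rho<16/17$.
\end{remark}

\subsection*{Sharpness and scope}
Theorems~\ref{thm:main} and~\ref{thm:cap} hold for every partition. For even class sizes, the one-step bound~\eqref{eq:step}, the rate~\eqref{eq:cap}, and the cap threshold $\kappa$ cannot be improved. The convergent trajectories of $Q(T_0)$ then also satisfy $\eta_{t+1}/\eta_t^2\to1/e$. Thus the asymptotic coefficient of~\cite{AH}, shown there to be attained for balanced partitions with $4\mid n$, is attained for all even class sizes.

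The entrywise radii are determined exactly only for even classes with $m/n\leq q_0$. We have not computed $q_0$, and Remark~\ref{rem:twelve} shows that it must be less than $1/3$. For larger ratios we have two-sided bounds only; for balanced even classes they are $0.866<\rho_b<0.907$ and $\rho_b\leq\rho\leq1$. We do not know whether the formula for $\rho_b$ holds for even classes in every ratio.

\begin{thebibliography}{9}
\bibitem{AH} I.~Alhajj Hassan, \emph{Local quadratic convergence of iterated correlation matrices: bounds and counterexamples}, arXiv:2610.24592 (2026).
\bibitem{AH3} I.~Alhajj Hassan, \emph{Fixed points, stability, basin geometry, and global convergence of the $3\times3$ correlation map}, arXiv:2608.03404 (2026).
\bibitem{BBA} R.~L. Breiger, S.~A. Boorman, and P.~Arabie, \emph{An algorithm for clustering relational data with applications to social network analysis and comparison with multidimensional scaling}, J. Math. Psych. \textbf{12} (1975), 328--383.
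\bibitem{Chen} C.-H. Chen, \emph{Generalized association plots: information visualization via iteratively generated correlation matrices}, Statist. Sinica \textbf{12} (2002), 7--29.
\bibitem{Cheng} C.~Cheng, T.-L. Chen, T.-H. Tsai, S.-Y. Huang, C.-H. Chen, H.-P. Huang, and I-P. Tu, \emph{Global convergence of the Pearson correlation map in order four}, arXiv:2612.30911 (2026).
\bibitem{Kruskal} J.~B. Kruskal, \emph{A theorem about CONCOR}, unpublished manuscript, 1977.
\bibitem{McQuitty} L.~L. McQuitty, \emph{Multiple clusters, types, and dimensions from iterative intercolumnar correlational analysis}, Multivariate Behav. Res. \textbf{3} (1968), 465--477.
\bibitem{Schwartz} J.~E. Schwartz, \emph{An examination of CONCOR and related methods for blocking sociometric data}, Sociological Methodology \textbf{8} (1977), 255--282.
\end{thebibliography}

\end{document}
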